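\documentclass[11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}[1]{\mathsf{#1}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{Counting Integral Vectors in Planar Second-Order Cone Representable Sets Is \#EXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The integral vectors in a rational polytope of fixed dimension can be counted in polynomial time. We determine the complexity of this problem for bounded sets given by second-order conic formulations, where the number of continuous auxiliary variables is part of the input. Already in the plane, it is complete for $\#\cl{EXP}$, the exponential-time analogue of $\#\cl{P}$. Deciding whether the count is odd is $\oplus\cl{EXP}$-complete, deciding whether a conic outer-approximation adds no integral vector is $\cl{coNEXP}$-complete, and comparing two counts is $\cl{PEXP}$-complete. Hence, without any complexity assumption, none of these three problems has a polynomial-time algorithm, and the last one has no polynomial-size circuits. The hard formulations are bounded and strictly feasible, and they use only three-dimensional cones and the coefficients $0,\pm1$. On the line, the three problems are in $\cl{PSPACE}$. As an application, we show that bounded conic feasibility with two integer variables and one additional nonconvex quadratic inequality is $\cl{NEXP}$-complete.
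\end{abstract}
\end{frontmatter}

\section{Introduction}

A celebrated theorem of Barvinok \cite{Bar} states that the integral vectors in a rational polytope of fixed dimension can be counted in polynomial time. In optimization, the first step beyond polytopes is to allow the second-order cone
\[
L^{N}:=\Big\{\xi\in\R^N:\ \sqrt{\xi_1^2+\dots+\xi_{N-1}^2}\le \xi_N\Big\}.
\]
A \emph{conic system} consists of rational linear equations and inequalities, together with constraints that place tuples of variables in second-order cones. It is a \emph{conic formulation} of a set $\cS\subseteq\R^N$ if $\cS$ is the projection of its real solution set onto the first $N$ variables. All data are written explicitly in binary, and $n$ denotes the length of the input.

How much of the theory of rational polyhedra carries over to such sets? Building on the work of Ben-Tal and Nemirovski \cite{BN}, Kocuk \cite{Koc} shows that an intersection of balls with integral centers and radii has a compact rational polyhedral outer-approximation with the same integral vectors. He proposes to count these vectors by applying the algorithm of Barvinok and Woods \cite{BW} to the outer-approximation. This raises two questions for general conic formulations. How hard is it to count the integral vectors? And how hard is it to check that an outer-approximation has added none?

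Both tasks are at least as hard as $\cl{NP}$ in the plane. Indeed, Manders and Adleman \cite{MA} proved that solving $\alpha x^2+\beta y=\gamma$ in nonnegative integers is $\cl{NP}$-complete, and one can compare the regions $\alpha x^2+\beta y\le\gamma$ and $\alpha x^2+\beta y\le\gamma-1$ in $\R^2_+$. Counting is $\#\cl{P}$-hard for balls in variable dimension \cite{FGZ}, and for projections of the integral vectors in a difference of two polytopes in $\R^3$ \cite{NP}. On the positive side, the algorithm of Khachiyan and Porkolab \cite{KP} decides whether $\cS$ contains an integral vector in time $2^{n^{O(1)}}$. We are not aware of an earlier unconditional lower bound for either question.

In this paper, we settle the complexity of both questions for bounded sets in every dimension $N\ge2$. A count may have exponentially many digits, so the time needed to print it says little. For this reason, we also classify questions whose answer is a single bit.
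\begin{itemize}
\item In Section~\ref{sec:first}, we put the accepting paths of any nondeterministic exponential-time computation in bijection with the integers $x$ in an interval for which $F(x)\bmod M$ is small. Here, $F$ is a univariate polynomial with a short arithmetic circuit and $M$ is a power of two.
\item In Section~\ref{sec:second}, we prove our main result, Proposition~\ref{prop:main}. It gives compact formulations of two nested planar sets, doubly exponentially close to each other, whose numbers of integral vectors differ by exactly the number of accepting paths.
\item In Section~\ref{sec:exact}, we prove matching upper bounds. In the plane, counting is $\#\cl{EXP}$-complete, and checking an outer-approximation is $\cl{coNEXP}$-complete. There is a constant $c>0$ such that no algorithm finds even the last bit of the count in time $O(2^{n^c})$. On the line, the corresponding decision problems are in $\cl{PSPACE}$.
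\end{itemize}
Section~\ref{sec:app} contains applications to systems without continuous variables and to systems with one nonconvex inequality.

Our proofs use several known ideas. Tarasov and Vyalyi \cite{TV} simulate arithmetic circuits by semidefinite programs. Allender et al.\ \cite{ABKM} show that the digits of an integer given by a circuit can hold a $\#\cl{P}$-hard sum. Truth assignments are encoded by residues modulo primes in \cite{SM}, and prime powers carry subset-sum data in \cite{MA}. The closest exponential-time hardness result that we know is the $\cl{NEXP}$-completeness of existential Presburger arithmetic with divisibility, due to Barros, Cadilhac and P\'erez \cite{BCP}. It also compiles arithmetic circuits into constraints, but it uses nonconvex constraints and a growing number of integer variables.

The usual passage from $\cl{NP}$ to $\cl{NEXP}$ through succinct inputs \cite{PY} does not suffice here. Applied to \cite{MA}, it would require a product of exponentially many prime powers as a coefficient. No short arithmetic circuit is known for such a product, and in the plane there is no spare integer variable with which to define it. Our construction never forms this product. It needs only an approximation, modulo one, of a \emph{sum} over the primes, and the same integer variable that reduces modulo one also performs the summation.

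\section{First Reduction: Encoding a Computation in One Polynomial Modulo a Power of Two}
\label{sec:first}

We state the result of this section in Section~\ref{sec:first-statement}, prepare three lemmas in Section~\ref{sec:first-prelim}, and give the proof in Section~\ref{sec:first-proof}.

\subsection{Notation and Statement}
\label{sec:first-statement}

A function $f$ on binary strings belongs to $\#\cl{EXP}$ if there are a polynomial $k$ and a deterministic machine with running time $2^{|w|^{O(1)}}$ such that $f(w)$ is the number of strings $\sigma$ of length $2^{k(|w|)}$ for which the machine accepts $(w,\sigma)$. The classes $\cl{NEXP}$, $\cl{coNEXP}$, $\oplus\cl{EXP}$ and $\cl{PEXP}$ consist of the languages
\[
\{w:f(w)>0\},\qquad\{w:f(w)=0\},\qquad\{w:f(w)\text{ is odd}\},\qquad\{w:f_1(w)>f_2(w)\},
\]
respectively, where $f,f_1,f_2\in\#\cl{EXP}$. Each of these classes contains $\cl{EXP}$. Completeness of decision problems always refers to polynomial-time many-one reductions.

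A \emph{circuit} starts from variables and the constant $1$, and applies binary gates $+$, $-$ and $\times$. A \emph{dyadic circuit} may also use the constant $1/2$. By induction, a circuit with $s$ gates computes a polynomial of degree at most $2^s$, and the absolute values of its coefficients sum to at most $2^{2^s}$. Repeated squaring computes $z^m$ with $O(\log m)$ gates. The identity $\sum_{t<2^l}z^t=\prod_{h<l}(1+z^{2^h})$ does the same for geometric sums whose length is a power of two.

\emph{A power of two in the input or output of a reduction below is specified by its exponent, written in binary.} This convention does not apply to the coefficients of conic systems. We write $\|t\|$ for the distance from $t\in\R$ to the nearest integer, and $[\,\cdot\,]$ for the indicator of a statement. Residues modulo $M$ are taken in $\{0,\dots,M-1\}$.

\begin{proposition}\label{prop:mod}
Let $f\in\#\cl{EXP}$. Given a string $w$ and a positive integer $K$ in binary, one can compute in polynomial time a circuit for a polynomial $F\in\Z[x]$ and powers of two $X,M,W\ge2$ such that $W\le 2^{-K}M$ and
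\[
f(w)=\big|\{x\in\Z:\ 1\le x\le X,\ \ F(x)\bmod M<W\}\big|.
\]
For two functions $f_1,f_2\in\#\cl{EXP}$ and the same $(w,K)$, the numbers $X$ and $M$ can be chosen the same.
\end{proposition}

\subsection{Preliminary Results}
\label{sec:first-prelim}

The first lemma is a form of the succinct Cook--Levin theorem; see \cite{PY}.

\begin{lemma}\label{lem:system}
Let $f\in\#\cl{EXP}$. There is a polynomial $k'$ with the following property. For every $w$ and every power of two $J\ge2^{k'(|w|)}$, there is a matrix $A\in\{0,1,2,3\}^{2J\times 2J}$ such that the system
\begin{equation}\label{eq:system}
As=(3,\dots,3)^T,\qquad s\in\Z_+^{2J},
\end{equation}
has exactly $f(w)$ solutions. Each solution is a $0/1$ vector with exactly $J$ ones. Any specified entry of $A$ can be computed in time polynomial in $|w|+\log J$.
\end{lemma}
\begin{proof}
The computation tableau of the machine defining $f$ is a Boolean circuit of size $2^{|w|^{O(1)}}$ with input $\sigma$. It can be built from NAND gates, numbered so that the predecessors of a gate are computable in polynomial time from $w$ and the number of the gate.

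Introduce a variable for each input and each gate, and one slack variable for each gate. For a gate $v$ with predecessors $u,u'$ and slack variable $v'$, impose
\[
u+u'+2v+v'=3.
\]
For $u+u'=0,1,2$, the unique $0/1$ solution is $(v,v')=(1,1),(1,0),(0,1)$, respectively. Thus $v$ is the NAND of $u$ and $u'$, and $v'$ is determined. Impose $3v=3$ for the output gate. Add dummy variables, each with the equation $3v=3$, until there are $J$ variables. There are at most $J$ equations so far, and we repeat the output equation until there are exactly $J$. Finally, give each variable $v$ a partner $\bar v$ and the equation $3v+3\bar v=3$. These last equations force a nonnegative integral solution to be a $0/1$ vector with $J$ ones. The solutions are therefore in bijection with the accepted strings $\sigma$.
\end{proof}

The second lemma shows that the fractional part of a polynomial can detect divisibility by a prime and give it a prescribed weight. No other prime enters the formula.

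\begin{lemma}\label{lem:prime}
Let $p$ be an odd prime, and let $a,m,E$ be positive integers with $am\le E$. Then, for every $x\in\Z$,
\[
\bigg\|\big(1-x^{(p-1)E}\big)^E\Big(\frac{1-p^{-a}}2\Big)^m-2^{-m}[\,p\mid x\,]\bigg\|\le2^{-a}.
\]
\end{lemma}
\begin{proof}
Put $D:=(1-x^{(p-1)E})^E$. If $p\mid x$, then $D\equiv1\pmod{p^E}$. Otherwise, $p$ divides $1-x^{(p-1)E}$ by Fermat's little theorem, and $D\equiv0\pmod{p^E}$. Put $\rho:=(1-p^{-a})/2$. Since $p$ is odd, $p^a\rho$ is an integer, and hence so is $p^E\rho^m$. It follows that $D\rho^m-[\,p\mid x\,]\rho^m\in\Z$. Finally, $|\rho^m-2^{-m}|\le m2^{-m}p^{-a}\le2^{-a}$.
\end{proof}

The third lemma shows that an exponentially long sum can be approximated modulo one by a short circuit. We read the sum off as a digit in a large base, as in \cite{ABKM}, but keep $x$ as a free variable.

\begin{lemma}\label{lem:sum}
Given a dyadic circuit for a polynomial $G(x,u_1,\dots,u_\nu)$ and powers of two $X\ge1$ and $\eta\le1$, one can compute in polynomial time a circuit for a polynomial $F_0\in\Z[x]$ and a power of two $M_0\ge1$ such that
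\[
\bigg\|\frac{F_0(x)}{M_0}-\sum_{u\in\{0,1\}^\nu}G(x,u)\bigg\|\le\eta\qquad\text{for all integers }1\le x\le X.
\]
\end{lemma}
\begin{proof}
We first clear denominators. Represent each gate by an integral numerator and a power of two as its denominator. At a product gate, add the two exponents. At a sum or difference gate, pass to the larger one. The exponents have polynomially many bits. Hence, in polynomial time, we obtain $\kappa\in\Z_+$ and a circuit for $G':=2^\kappa G\in\Z[x,u]$. Let $s$ be its number of gates and put $D:=2^{s+1}$, so that $\deg G'<D$.

Let $\Psi(z):=z^{D-1}+\sum_{t<D}z^t$. For any univariate polynomial $g$ of degree less than $D$, the coefficient of $z^{D-1}$ in $g(z)\Psi(z)$ is $g(0)+g(1)$. Applying this to one variable at a time, we see that the coefficient of $(u_1\cdots u_\nu)^{D-1}$ in
\[
G'(x,u)\,\Psi(u_1)\cdots\Psi(u_\nu)
\]
is $\sum_{u\in\{0,1\}^\nu}G'(x,u)$. This product has degree less than $2D$ in each $u_l$. Therefore, the substitution $u_l=z^{(2D)^{l-1}}$ keeps distinct monomials distinct. It yields a polynomial $\sum_t c_t(x)z^t\in\Z[x,z]$, computed by a circuit of polynomial size $s'$, with
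\[
c_d(x)=2^\kappa\sum_{u\in\{0,1\}^\nu}G(x,u),\qquad\text{where } d:=(D-1)\sum_{l=1}^{\nu}(2D)^{l-1}.
\]
For $1\le x\le X$, we have $\sum_t|c_t(x)|\le(2X)^{2^{s'}}$. Define
\[
B:=2^\kappa(2X)^{2^{s'}}/\eta,\qquad F_0(x):=\sum_tc_t(x)B^t,\qquad M_0:=2^\kappa B^d.
\]
The exponents of $B$ and $M_0$ have polynomially many bits, and substituting $z=B$ gives a circuit for $F_0$. Now consider $F_0(x)/M_0$ for an integer $1\le x\le X$. The terms with $t>d$ are integers because $2^\kappa$ divides $B$. The term with $t=d$ is the required sum. The remaining terms have total absolute value at most $(2X)^{2^{s'}}/B\le\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mod}}
\label{sec:first-proof}

We use two results on primes.

\begin{fact}[\cite{Ing,AKS}]\label{fact:primes}
There is a constant $Z_0$ such that, for every integer $z\ge Z_0$, some prime lies between $z^3$ and $(z+1)^3$. Primality can be tested in deterministic polynomial time.
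\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:mod}]
Let $J$ be the least power of two that is at least $\max\{2^{k'(|w|)},K,Z_0\}$. Let $A$ be the matrix from Lemma~\ref{lem:system}, with rows $i=1,\dots,2J$ and columns $j=0,\dots,2J-1$. Define the powers of two
\[
Z:=16J^2,\qquad Y:=(2Z)^3,\qquad X:=2Z^{3J},\qquad R=2^r:=8Y^2,\qquad\gamma:=R^{-2J}.
\]

\emph{Step 1: Each solution becomes one integer.} For $j=0,\dots,2J-1$, let $I_j$ be the set of primes between $(Z+j)^3$ and $(Z+j+1)^3$. These sets are disjoint and consist of odd primes smaller than $Y$. They are nonempty by Fact~\ref{fact:primes}. Let $p_j:=\min I_j$; the reduction will not need to compute these primes. For a positive integer $x$, define $s(x)\in\Z_+^{2J}$ by
\[
s_j(x):=\big|\{(p,p')\in I_j\times I_j:\ p'\le p,\ \ p\mid x\}\big|.
\]
Note that $s_j(x)=1$ if and only if $p_j$ divides $x$ and no other prime in $I_j$ does. Call an integer $x$ \emph{good} if $1\le x\le X$ and $s(x)$ solves \eqref{eq:system}. We claim that there are exactly $f(w)$ good integers.

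For a solution $s$ of \eqref{eq:system}, let $\pi(s):=\prod_{j:s_j=1}p_j$. This product has $J$ factors, so
\[
X/2=Z^{3J}<\pi(s)\le(Z+2J)^{3J}\le Z^{3J}\exp(6J^2/Z)<X.
\]
Since $s(\pi(s))=s$, the integers $\pi(s)$ are good and distinct. Conversely, a good integer $x$ is a multiple of $\pi(s(x))>X/2$, and so it equals $\pi(s(x))$. This proves the claim.

\emph{Step 2: The equations become one condition modulo one.} Put
\[
\delta_i(x):=(As(x))_i-3,\qquad\varphi(x):=\sum_{i=1}^{2J}\delta_i(x)R^{-i}.
\]
Since $\sum_js_j(x)\le Y^2$, we have $|\delta_i(x)|\le3Y^2<R$ and $|\varphi(x)|\le3Y^2/(R-1)<1/2$. Suppose that some $\delta_i(x)$ is nonzero, and take the largest such $i$. Then $R^i\varphi(x)$ is an integer congruent to $\delta_i(x)$ modulo $R$, so $\varphi(x)\neq0$. Also, $\varphi(x)$ is an integer multiple of $\gamma$. Therefore, for every integer $1\le x\le X$,
\begin{equation}\label{eq:gap}
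\varphi(x)=0\ \text{ if $x$ is good},\qquad\|\varphi(x)\|\ge\gamma\ \text{ otherwise}.
\end{equation}

Let $U:=\{1,\dots,2J\}\times\{1,\dots,Y\}^2$. For $(i,p,p')\in U$, set $c(i,p,p'):=A_{ij}$ if $p'\le p$ and $p,p'\in I_j$ for some $j$. Otherwise, set $c(i,p,p'):=0$. Then
\begin{equation}\label{eq:phi}
\varphi(x)=\sum_{(i,p,p')\in U}\Big(c(i,p,p')\,2^{-ri}\,[\,p\mid x\,]-3R^{-i}Y^{-2}\Big).
\end{equation}

\emph{Step 3: Each term becomes a polynomial.} Put $a:=2Jr+\log_2(64|U|)$ and $E:=2Jra$. Let $b$ be the least power of two with $b\ge Y(YE^2\log_2X+2a)$. The integers $a$, $E$ and $b$ have polynomially many bits. For $1\le p\le Y$, we approximate $1/p$ by the dyadic number
\[
\theta_p:=\frac1Y\sum_{t<b}\Big(1-\frac pY\Big)^t=\frac{1-(1-p/Y)^b}{p}.
\]
It satisfies $\theta_p\in[0,1]$ and $|\theta_p-1/p|\le2^{-b/Y}$. Define
\[
G(x;i,p,p'):=c(i,p,p')\big(1-x^{(p-1)E}\big)^E\Big(\frac{1-\theta_p^a}2\Big)^{ri}-3R^{-i}Y^{-2}.
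\]
The function $t\mapsto((1-t^a)/2)^{ri}$ is $a$-Lipschitz on $[0,1]$, and $|1-x^{(p-1)E}|^E\le X^{YE^2}$ for $1\le x\le X$. Hence, replacing $\theta_p$ by $1/p$ changes $G$ by at most
\[
3aX^{YE^2}2^{-b/Y}\le3a2^{-2a}\le3\cdot2^{-a}.
\]
After this replacement, Lemma~\ref{lem:prime} applies with $m=ri$ whenever $c(i,p,p')\ne0$. Comparing with \eqref{eq:phi}, we obtain, for every integer $1\le x\le X$,
\begin{equation}\label{eq:approx}
\bigg\|\sum_{(i,p,p')\in U}G(x;i,p,p')-\varphi(x)\bigg\|\le6|U|2^{-a}<\frac\gamma8.
\end{equation}

\emph{Step 4: The sum becomes one polynomial.} Identify $U$ with a cube $\{0,1\}^\nu$ through the bits $u$ of $i-1$, $p-1$ and $p'-1$. By Lemma~\ref{lem:system} and Fact~\ref{fact:primes}, the bits of $c(i,p,p')$, $(p-1)E$ and $ri$ are computable from $u$ in polynomial time. Thus we can construct Boolean circuits for them, and simulate each NAND gate by $1-vv'$. A power whose exponent has bits $m_l$ is computed as $\prod_l(1-m_l+m_lz^{2^l})$, and $\theta_p$ is a geometric sum. In this way, we construct in polynomial time a dyadic circuit in $(x,u)$ that agrees with $G$ whenever $u\in\{0,1\}^\nu$.

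Apply Lemma~\ref{lem:sum} with $\eta=\gamma/8$. Together with \eqref{eq:approx}, it gives
\begin{equation}\label{eq:close}
\|F_0(x)/M_0-\varphi(x)\|<\gamma/4\qquad\text{for all integers }1\le x\le X.
\end{equation}
Set $M:=4M_0/\gamma$, $F:=(4/\gamma)F_0+M_0$ and $W:=2M_0$. Then $F/M=F_0/M_0+\gamma/4$ and $W/M=\gamma/2\le2^{-K}$. If $x$ is good, then \eqref{eq:gap} and \eqref{eq:close} show that the fractional part of $F(x)/M$ lies in $(0,\gamma/2)$, so $F(x)\bmod M<W$. Conversely, let $1\le x\le X$ be an integer with $F(x)\bmod M<W$. Then $\|F_0(x)/M_0\|\le\gamma/4$. Hence $\|\varphi(x)\|<\gamma/2$, and $x$ is good by \eqref{eq:gap}. Step 1 now gives the required count.

For two functions, use the larger of the two values of $J$ for both, which makes $X$ the same. Then multiply one of the triples $(F,M,W)$ by a power of two to make $M$ the same.
\end{proof}

\section{Second Reduction: Planar Conic Sets with a Prescribed Difference of Counts}
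\label{sec:second}

We now turn the condition $F(x)\bmod M<W$ into a statement about convex sets. Call a conic formulation \emph{simple} if
\begin{itemize}
\item all its cones are $L^3$, and all its coefficients and right-hand sides are $0$ or $\pm1$;
\item its real solution set, including the auxiliary variables, is bounded;
\item it is strictly feasible, that is, some solution lies in the interior of each of its cones.
\end{itemize}
The following is the main result of the paper.

\begin{proposition}\label{prop:main}
Let $f\in\#\cl{EXP}$. Given a string $w$ and a positive integer $K$ in binary, one can compute in polynomial time simple conic formulations of compact convex sets $\cS\subseteq\cT\subseteq\R^2$ such that
\begin{enumerate}
\item[(i)] $|\cT\cap\Z^2|=|\cS\cap\Z^2|+f(w)$,
\item[(ii)] $|\cS\cap\Z^2|$ is divisible by $2^K$,
\item[(iii)] every point of $\cT$ is within distance $2^{-K}$ of $\cS$.
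\end{enumerate}
For two functions $f_1,f_2\in\#\cl{EXP}$ and the same $(w,K)$, the pairs $\cS_1\subseteq\cT_1$ and $\cS_2\subseteq\cT_2$ can be chosen with $|\cS_1\cap\Z^2|=|\cS_2\cap\Z^2|$.
\end{proposition}

We prove it in Section~\ref{sec:second-proof}, after two lemmas. The idea is that adding $M$ times an integer-valued polynomial to $\pm F$ changes no residue, and this freedom is enough to make both polynomials convex and conic representable.

\subsection{Preliminary Results}

A \emph{positive circuit} starts from variables and the constant $1$, and uses the gates
\[
(v,v')\mapsto v+v',\qquad v\mapsto v^2,\qquad v\mapsto2^mv\quad(m\in\Z\text{ written in binary}).
\]
We always delete gates that do not feed an output. On the nonnegative orthant, a positive circuit computes a nonnegative, nondecreasing and convex function. It can also multiply by $2^m-1$, for $m\ge1$, with $O(1+\log m)$ gates. Indeed, from $v$ and $v':=(2^m-1)v$ we obtain $(2^{2m}-1)v=2^mv'+v'$ and $(2^{m+1}-1)v=2v'+v$.

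The next two lemmas adapt the simulation in \cite{TV}. We need, in addition, integral values and scaling by large powers of two.

\begin{lemma}\label{lem:split}
Given a circuit for $F\in\Z[x]$, one can compute in polynomial time positive circuits for polynomials $F^+$ and $F^-$ with $F=F^+-F^-$. Their only scaling gates are halvings, and every gate takes a positive integral value at every positive integer $x$.
\end{lemma}
\begin{proof}
Write $x=(x+1)-1$ and $1=(1+1)-1$, and represent each later gate as a difference as well. Sums and differences need only additions. For a product, use $h(v):=(v^2+v)/2$ and the identity
\[
(u^+-u^-)(v^+-v^-)=\big[h(u^++v^+)+h(u^-+v^-)\big]-\big[h(u^++v^-)+h(u^-+v^+)\big].
\]
The function $h$ maps positive integers to positive integers.
\end{proof}

\begin{lemma}\label{lem:conic}
Given a positive circuit for a function $g$, one can compute in polynomial time a conic formulation of $\{(\xi,t):\xi\ge0,\ g(\xi)\le t\}$ that uses only $L^3$ and the numbers $0,\pm1$. Its auxiliary variables stay bounded when $(\xi,t)$ stays bounded. Every point with $\xi>0$ and $g(\xi)<t$ extends to a solution in the interior of each cone.
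\end{lemma}
\begin{proof}
The constraint $\mu^2\le\alpha\beta$ with $\alpha,\beta\ge0$ is equivalent to $(2\mu,\alpha-\beta,\alpha+\beta)\in L^3$. We introduce a variable for each of these three entries. A coefficient $2$ can be removed by copying a variable.

By the binary expansion of $|m|$, we may assume that each scaling gate multiplies by $\lambda^{2^l}$, where $\lambda\in\{2,1/2\}$ and $l$ is at most the input length. Introduce a nonnegative variable for each gate. For a gate $u$ that adds $v$ and $v'$, impose $v+v'\le u$. For a gate $u$ that squares $v$, impose $v^2\le u\cdot1$. For a gate $u$ that multiplies $v$ by $\lambda^{2^l}$, introduce $z_0,\dots,z_l\ge0$ and impose
\begin{equation}\label{eq:chain}
z_0=\lambda v,\qquad z_h^2\le z_{h+1}v\quad(h=0,\dots,l-1),\qquad z_l\le u.
\end{equation}
Finally, require the output variable to be at most $t$.

System \eqref{eq:chain} implies $z_h\ge\lambda^{2^h}v$ for every $h$. This follows by induction if $v>0$, and it is trivial if $v=0$. Moreover, $z_h=\lambda^{2^h}v$ and $u=z_l$ is a solution. Since all gates are nondecreasing, each gate variable is at least the true value of its gate, and the true values satisfy the gate constraints. Hence the formulation is correct.

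A bound on the variable of a gate gives bounds on the variables of its predecessors, and then on the variables $z_h$ in \eqref{eq:chain}. Going backwards from the output proves the boundedness claim.

For the last claim, go forwards through the circuit. Give each gate variable, and each $z_h$ with $h\ge1$, its least allowed value plus $\delta>0$. The resulting values are positive and satisfy all conic constraints strictly. They tend to the true values as $\delta\to0$, so the output is less than $t$ for small $\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{sec:second-proof}

\begin{proof}
Take $F,X,M,W$ from Proposition~\ref{prop:mod}, and $F^+,F^-$ from Lemma~\ref{lem:split}. Put
\[
H:=F^++F^-,\qquad Q:=2^KM,\qquad G^-:=QH-F,\qquad G^+:=QH+F.
\]
The polynomials $H\pm F=2F^\pm$ have positive circuits of polynomial size. Hence so do $G^\pm=(Q-1)H+(H\pm F)$. If the circuit for $H$ has $s$ gates, then $H(x)\le X^{2^s}$ on $[1,X]$. Let $C:=4QX^{2^s}$, which is a power of two. Then
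\[
\ell(x):=C-2QH(x)-Q\ge Q\qquad\text{for all real }x\in[1,X],
\]
and $\ell(x)$ is a multiple of $Q$ when $x$ is an integer.

For $\omega\in\{0,W\}$, define
\[
\cS(\omega):=\big\{(x,y)\in\R^2:\ 1\le x\le X,\ \ G^-(x)\le My\le G^-(x)+\ell(x)+\omega-1\big\},
\]
and let $\cS:=\cS(0)$ and $\cT:=\cS(W)$. Since $G^-+G^+=2QH$, the set $\cS(\omega)$ is also described by $x\ge1$, $y\ge0$ and
\begin{equation}\label{eq:three}
X^{-1}x\le1,\qquad M^{-1}G^-(x)\le y,\qquad C^{-1}\big(My+G^+(x)+(Q-\omega)+1\big)\le1.
\end{equation}
The three left-hand sides have positive circuits of polynomial size; for the last one, note that $Q-W=(Q/W-1)W$. By Lemma~\ref{lem:conic}, we obtain a conic formulation of the compact convex set $\cS(\omega)$, and its solution set is bounded. Since $\ell(3/2)>1$, there is a point $(3/2,y)$ with $y>0$ that satisfies \eqref{eq:three} strictly. Thus the formulation is simple.

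Now fix an integer $x\in[1,X]$. The integers $y$ with $(x,y)\in\cS(\omega)$ correspond to the multiples of $M$ among the $\ell(x)+\omega$ consecutive integers that start at $G^-(x)$. The last $\ell(x)$ of these integers include exactly $\ell(x)/M$ multiples of $M$. The first $\omega<M$ of them include one multiple if $(-G^-(x))\bmod M<\omega$, and none otherwise. Since $-G^-(x)\equiv F(x)\pmod M$, we conclude that
\[
|\cS(\omega)\cap\Z^2|=\sum_{x=1}^X\frac{\ell(x)}M+\sum_{x=1}^X\big[\,F(x)\bmod M<\omega\,\big].
\]
The first sum is divisible by $Q/M=2^K$. The second is $0$ for $\omega=0$ and $f(w)$ for $\omega=W$. This proves (i) and (ii). For each real $x\in[1,X]$, the vertical section of $\cS$ is nonempty, and that of $\cT$ extends it by $W/M\le2^{-K}$. This proves (iii).

For two functions, choose the same $X$ and $M$, and use $H:=F_1^++F_1^-+F_2^++F_2^-$ in both constructions. The polynomials $H\pm F_1$ and $H\pm F_2$ still have short positive circuits, so the argument is unchanged. The function $\ell$ is now the same in both constructions, and hence $|\cS_1\cap\Z^2|=|\cS_2\cap\Z^2|$.
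\end{proof}

\section{Matching Upper Bounds: The Exact Complexity of Counting}
\label{sec:exact}

We first derive upper bounds from real quantifier elimination, and then combine them with Proposition~\ref{prop:main}.

\subsection{Preliminary Results}

\begin{fact}[Renegar \cite{Ren}]\label{fact:qe}
Consider an existentially quantified system of at most $n$ quadratic inequalities in at most $n$ real variables, some of which may be free, with integral coefficients of at most $\tau\ge2$ bits. An equivalent quantifier-free formula with integral coefficients can be computed with $\tau^{O(1)}2^{n^{O(1)}}$ bit operations. With that many processors, it can be computed in parallel time $(n\log\tau)^{O(1)}$. If no variable is free, the system can be decided within the same bounds.
\end{fact}

\begin{lemma}\label{lem:upper}
Let $\cS\subseteq\R^N$ be given as a coordinate projection of the solution set of a rational system of quadratic inequalities, with input length $n$. Boundedness of $\cS$ can be decided in polynomial space. If $\cS$ is bounded, then the following hold.
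\begin{enumerate}
\item[(i)] The vectors in $\cS\cap\Z^N$ have $2^{n^{O(1)}}$ bits, and membership of an integral vector of that length in $\cS$ can be decided in time $2^{n^{O(1)}}$.
\item[(ii)] If $N=1$, then one can decide in polynomial space whether $\cS\cap\Z$ is empty. If it is not, any specified bit of its least or greatest element can be computed in polynomial space.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:qe} to the projection of $\cS$ onto one coordinate. The resulting formula involves nonzero univariate polynomials whose coefficients have $2^{n^{O(1)}}$ bits, and its truth value can change only at their real roots. By Cauchy's bound, these roots have absolute value at most $2^{2^{n^{O(1)}}}$. Thus we can decide boundedness by evaluating the formula at one point beyond this bound on each side. This also proves the size bound in (i). For the membership test, substitute the given vector and apply Fact~\ref{fact:qe} with $\tau=2^{n^{O(1)}}$.

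Let $N=1$. If $m$ is the least integer in $\cS$, then $m-1\notin\cS$, so one of the polynomials has a root in $[m-1,m]$. A similar statement holds for the greatest integer. All roots of an integral polynomial can be approximated to within $1$ in $\cl{NC}$ \cite{Neff}. Evaluate the formula at every integer within distance $2$ of an approximate root, and take the least and the greatest integer that satisfy it.

The boundedness test and the computation for $N=1$ are uniform parallel computations that take polynomial time on exponentially many processors. Therefore, each of their output bits can be computed in polynomial space \cite{Bor}.
\end{proof}

\subsection{The Classification and Some Implications}

A conic system is a system of quadratic inequalities, so Lemma~\ref{lem:upper} applies to it. In the problems below, an input that violates a stated boundedness requirement receives the count $0$ or the answer ``no''.

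\begin{proposition}\label{prop:class}
Fix $N\ge2$, and consider bounded sets $\cS,\cT\subseteq\R^N$ given by conic formulations.
\begin{enumerate}
\item[(a)] Computing $|\cT\cap\Z^N|$ is $\#\cl{EXP}$-complete. That is, this function is in $\#\cl{EXP}$, and every $f\in\#\cl{EXP}$ satisfies $f(w)=|\cT_w\cap\Z^N|\bmod2^{K_w}$, where $K_w$ and a formulation of $\cT_w$ are computable in polynomial time.
\item[(b)] Deciding whether $|\cT\cap\Z^N|$ is odd is $\oplus\cl{EXP}$-complete.
\item[(c)] Deciding whether $\cS\cap\Z^N=\cT\cap\Z^N$ is $\cl{coNEXP}$-complete. It remains hard when $\cS\subseteq\cT$.
\item[(d)] Deciding whether $|\cS\cap\Z^N|>|\cT\cap\Z^N|$ is $\cl{PEXP}$-complete.
\end{enumerate}
All hardness statements hold for simple formulations. For $N=1$, problems (b)--(d) are in $\cl{PSPACE}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:upper}, the integral vectors of a bounded set lie in a known box whose points can be encoded bijectively by the strings of one exponential length, and membership can be tested in exponential time. Hence counting is in $\#\cl{EXP}$. The same is true of counting the integral vectors in the symmetric difference of $\cS$ and $\cT$. This gives all four upper bounds.

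For hardness, we may assume that $N=2$, since further coordinates can be set to zero. We apply Proposition~\ref{prop:main}. For (a), take $K=2^{k(|w|)}+1$, so that $f(w)<2^K$, and use properties (i) and (ii). For (b), use the same properties with $K=1$. For (c), note that $\cS\cap\Z^2=\cT\cap\Z^2$ if and only if $f(w)=0$. For (d), the last assertion of Proposition~\ref{prop:main} gives $|\cT_1\cap\Z^2|-|\cT_2\cap\Z^2|=f_1(w)-f_2(w)$.

For $N=1$, the sets are intervals. Problems (b)--(d) then reduce to subtracting and comparing the integers from Lemma~\ref{lem:upper}(ii). This can be done bit by bit in polynomial space.
\end{proof}

Proposition~\ref{prop:class} has three implications.
\begin{itemize}
\item \emph{Unconditional lower bounds.} Problems (b)--(d) are $\cl{EXP}$-hard. By the time hierarchy theorem, some language in $\cl{EXP}$ cannot be decided in time $O(2^{|w|})$. Our reductions increase its input length only polynomially. Hence there is a constant $c>0$ such that no deterministic algorithm solves any of (b)--(d) in time $O(2^{n^c})$. Moreover, $\cl{PEXP}\not\subseteq\cl{P/poly}$ \cite{BFT}. Thus (d) has no polynomial-size Boolean circuits, and therefore no bounded-error randomized polynomial-time algorithm.
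\item \emph{The length of the answer is not the only obstacle.} Unless $\cl{EXP}=\cl{NEXP}$, the count in the plane cannot be computed in time polynomial in the combined length of the input and the output. Under the same assumption, counting is strictly harder than deciding whether an integral vector exists, which takes exponential time \cite{KP}.
\item \emph{The dimension is optimal.} Unless $\cl{PSPACE}=\cl{EXP}$, two is the smallest dimension in which any of (b)--(d) is $\cl{EXP}$-hard.
\end{itemize}

\section{Applications}
\label{sec:app}

In this section, we consider two related models. In Section~\ref{sec:pure}, all variables are integer. In Section~\ref{sec:nonconvex}, only two variables are integer, but one nonconvex inequality is allowed. Both applications follow from the next result.

\begin{proposition}\label{prop:exact}
Let $f\in\#\cl{EXP}$. Given $w$, one can compute in polynomial time a conic system $\Sigma$ with a bounded real solution set, two of its variables $x$ and $y$, and a convex quadratic function $\Phi$ with integral coefficients such that
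\begin{enumerate}
\item[(i)] $\Phi\le0$ at every real solution of $\Sigma$,
\item[(ii)] exactly $f(w)$ real solutions of $\Sigma$ satisfy $x,y\in\Z$ and $\Phi=0$, and all their coordinates are integral.
\end{enumerate}
\end{proposition}
\begin{proof}
We first enforce the equation $u=2^{2^l}v$ for $v\ge1$. Impose \eqref{eq:chain} with $\lambda=2$. Impose also a second copy, with new variables $z_h'$, in which $\lambda=1/2$ and the roles of $u$ and $v$ are exchanged. The two copies give $u\ge2^{2^l}v$ and $v\ge2^{-2^l}u$. Hence every inequality in both copies is tight, and
\[
z_h=2^{2^h}v,\qquad z_h'=2^{2^l-2^h}v\qquad(h=0,\dots,l).
\]
These values are indeed feasible. By composition, we can enforce $u=2^mv$ for any $m\in\Z_+$ written in binary. The auxiliary values are unique, and they are integral whenever $v$ is integral.

Take $F^\pm,X,M,W,C$ from the proof of Proposition~\ref{prop:main}, with $K=1$. The construction above provides variables equal to $X$, $W$ and $C$, and a variable equal to $My$ for $y\ge1$. Introduce a variable for each gate of the circuits for $F^+$ and $F^-$, and call the output variables $t^+$ and $t^-$. Impose each addition and each halving as an equation. For each gate $u$ that squares $v$, impose $v^2\le u$. Complete $\Sigma$ with
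\begin{equation}\label{eq:window}
1\le x\le X,\qquad y\ge1,\qquad t^+\le C,\qquad t^-\le C,\qquad 0\le t^+-t^-+C-My\le W-1.
\end{equation}
All gate variables are nonnegative, and the solution set is bounded as in Lemma~\ref{lem:conic}. Let $\Phi$ be the sum of $v^2-u$ over the squaring gates. Then (i) holds, and $\Phi=0$ if and only if every gate variable has its true value at $x$.

Let $x\in[1,X]$ be an integer. The true gate values are integral by Lemma~\ref{lem:split}, and $F^\pm(x)\le C-M$ by the choice of $C$. Since $M$ divides $C$, these values satisfy \eqref{eq:window} for exactly one integer $y$ if $F(x)\bmod M<W$, and for no integer $y$ otherwise. Proposition~\ref{prop:mod} now gives (ii).
\end{proof}

\subsection{Counting the Solutions of Pure Integer Conic Systems}
\label{sec:pure}

Counting the integral solutions of a bounded linear system is in $\#\cl{P}$, even in variable dimension. For conic systems in variable dimension, our lower bounds persist when there are no continuous variables at all.

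\begin{proposition}
Consider conic systems with bounded real solution sets, in which all variables are required to be integer. Every function in $\#\cl{EXP}$ is the difference between the numbers of solutions of two such systems, both computable in polynomial time. Deciding whether a given convex quadratic inequality holds at all integral solutions of such a system is $\cl{coNEXP}$-complete.
\end{proposition}
\begin{proof}
At an integral solution of $\Sigma$, either $\Phi=0$ or $\Phi\le-1$. By Proposition~\ref{prop:exact}, adding the inequality $\Phi\le-1$ removes exactly $f(w)$ integral solutions. This inequality has the form $\sum_jv_j^2\le t$, where $t$ is an affine function with integral coefficients. It is therefore the conic constraint that $(2v_1,2v_2,\dots,t-1,t+1)$ lies in a second-order cone. Naming these entries by new integer variables changes no count. This proves the first statement and the hardness in the second. A violating integral solution can be guessed and checked in exponential time by Lemma~\ref{lem:upper}(i).
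\end{proof}

\subsection{Two Integer Variables and One Nonconvex Inequality}
\label{sec:nonconvex}

Mixed-integer feasibility with linear constraints and one quadratic inequality is in $\cl{NP}$, for any number of integer variables \cite{DDM}. Since $\cl{NP}\ne\cl{NEXP}$, the next result shows that this theorem does not extend from linear to conic constraints.

\begin{proposition}
Consider a conic system with a bounded real solution set, together with one additional rational quadratic inequality. Deciding whether there is a solution in which two specified variables are integer is $\cl{NEXP}$-complete. With one integer variable, the problem is in $\cl{PSPACE}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:exact}, the system $\Sigma$ together with $\Phi\ge0$ has a solution with $x,y\in\Z$ if and only if $f(w)>0$. For the upper bounds, apply Lemma~\ref{lem:upper} to the projection of the real solution set onto the integer variables.
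\end{proof}

\subsection{Discussion and Future Work}

Our hard instances have a growing number of cones and contain vectors of doubly exponential magnitude. The second feature is necessary unless $\cl{PSPACE}=\cl{EXP}$. Indeed, if a set lies in a box whose bounds are written in binary, then its integral vectors can be enumerated and tested in polynomial space. In particular, our lower bounds do not apply to the explicitly given intersections of balls studied in \cite{Koc}, for which counting is in $\#\cl{P}$.

They do limit how far the method of \cite{Koc} can be extended. Suppose that a polynomial-time algorithm turned every conic formulation of a bounded planar set into a rational polytope, of any dimension, whose integral vectors or their projections have the same number. Then the parity of this number could be computed in polynomial space, and $\cl{PSPACE}=\cl{EXP}$ would follow. The same conclusion holds even if only the parity is preserved.

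Two questions remain open. First, the boundaries of our sets have exponential degree. We do not know whether counting is $\#\cl{EXP}$-hard for an intersection of discs whose centers and radii are given by circuits. Second, we have not tried to optimize the constant $c$ in the lower bound $2^{n^c}$, and it would be interesting to know whether it can be taken arbitrarily close to one.

\begin{thebibliography}{99}

\bibitem{AKS} M. Agrawal, N. Kayal, and N. Saxena. PRIMES is in P. \emph{Annals of Mathematics}, 160:781--793, 2004.

\bibitem{ABKM} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. \emph{SIAM Journal on Computing}, 38:1987--2006, 2009.

\bibitem{BCP} I. Barros, M. Cadilhac, and G. A. P\'erez. NEXP-completeness of existential Presburger arithmetic with divisibility. arXiv:2606.14167, 2026.

\bibitem{Bar} A. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. \emph{Mathematics of Operations Research}, 19:769--779, 1994.

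\bibitem{BW} A. Barvinok and K. Woods. Short rational generating functions for lattice point problems. \emph{Journal of the American Mathematical Society}, 16:957--979, 2003.

\bibitem{BN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26:193--205, 2001.

\bibitem{Bor} A. Borodin. On relating time and space to size and depth. \emph{SIAM Journal on Computing}, 6:733--744, 1977.

\bibitem{BFT} H. Buhrman, L. Fortnow, and T. Thierauf. Nonrelativizing separations. In \emph{13th IEEE Conference on Computational Complexity}, pages 8--12, 1998.

\bibitem{DDM} A. Del Pia, S. S. Dey, and M. Molinaro. Mixed-integer quadratic programming is in NP. \emph{Mathematical Programming}, 162:225--240, 2017.

\bibitem{FGZ} B. Fu, P. Gu, and Y. Zhao. Approximate set union via approximate randomization. arXiv:1802.06204, 2018.

\bibitem{Ing} A. E. Ingham. On the difference between consecutive primes. \emph{Quarterly Journal of Mathematics}, 8:255--266, 1937.

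\bibitem{KP} L. Khachiyan and L. Porkolab. Integer optimization on convex semialgebraic sets. \emph{Discrete \& Computational Geometry}, 23:207--224, 2000.

\bibitem{Koc} B. Kocuk. Rational polyhedral outer-approximations of the second-order cone. arXiv:1912.00256, 2019.

\bibitem{MA} K. L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. \emph{Journal of Computer and System Sciences}, 16:168--184, 1978.

\bibitem{Neff} C. A. Neff. Specified precision polynomial root isolation is in NC. \emph{Journal of Computer and System Sciences}, 48:429--463, 1994.

\bibitem{NP} D. Nguyen and I. Pak. The computational complexity of integer programming with alternations. arXiv:1702.08662, 2017.

\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71:181--185, 1986.

\bibitem{Ren} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. \emph{Journal of Symbolic Computation}, 13:255--352, 1992.

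\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In \emph{5th ACM Symposium on Theory of Computing}, pages 1--9, 1973.

\bibitem{TV} S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. \emph{Discrete Applied Mathematics}, 156:2070--2078, 2008.

\end{thebibliography}

\end{document}
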